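\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\err}{\mathrm{err}}
\newcommand{\nFB}{n_{\mathrm{FB}}}
\newcommand{\nFC}{n_{\mathrm{FC}}}
\newcommand{\Probe}{\texttt{Probe}}
\newcommand{\Search}{\texttt{Search}}
\newcommand{\STTS}{\texttt{STTS}}

\title{Sequential Best-Arm Identification without Feedback:\\ Sharp Limits with Application to Brain-Computer Interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
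A brain-computer interface (BCI) speller identifies the words of a text one after another from noisy responses to flashed stimuli, and a language model can tell it where to look. The model needs the preceding words, which the speller knows only through its own fallible observations. We determine what this costs. Suppose that the vocabulary has $J$ words, the model proposes $b$ of them at each step, and the reward gap is $\Delta$. If each word is revealed after its task, a constant number of flashes per word gives word error rate $\delta$. Without this feedback, for long texts and contexts, the worst-case number is $(1-\delta+o(1))\,2\Delta^{-2}\log J$ with adaptive stopping and $(1+o(1))\,J\log b/(\kappa\log J)$ with a fixed budget, where $\kappa$ is an explicit function of $\Delta$. At the second threshold the optimal error drops from $1-o(1)$ to $o(1)$. The fixed-budget and fixed-confidence settings, which agree up to logarithmic factors for one task, are thus exponentially far apart for a sequence of tasks. We also determine both costs up to constants as functions of the context and text lengths, find the exact worst-case error at a given entropy rate, and prove a finite-time guarantee for every language model and every individual text.
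\end{abstract}

\section{Introduction}

A brain-computer interface (BCI) lets a person communicate through recorded brain activity. In a P300 speller, candidate words are flashed on a screen, and a flash of the intended word tends to evoke a stronger response. Flashes take time, so the speed of the system depends on how many it needs per word.

\citet{zhou2023} modelled the speller as a sequence of best-arm identification tasks whose optimal arms follow a language model. Their sequential top-two Thompson sampling algorithm (\STTS) obtains the prior for each task by giving its earlier decisions to the model. One mistake can therefore corrupt the priors of later tasks. Their fixed-budget bound accounts for this through a remainder term, which makes the bound vacuous on long texts and is removed only if the true word is revealed after every task. Their fixed-confidence bound is asymptotic and does not involve the language model.

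This leaves a basic question about the formulation open. Can an agent that is never told the true words keep the benefit of the language model over a long text, and at what price? We answer the question over all algorithms. The answer depends sharply on whether the agent may choose when to stop each task.

\paragraph{Contributions} We make three contributions.
\begin{itemize}
\item In the fixed-budget setting, we determine the worst-case budget up to constants in terms of the vocabulary size, context length and text length. For long contexts and texts we find an all-or-nothing threshold with its exact constant. Even if only two words are possible at each step, the budget must be nearly linear in the whole vocabulary (Theorem~\ref{thm:fb}).
\item We determine the exact worst-case error for a given entropy rate, with and without feedback, at budgets somewhat below the vocabulary size (Theorem~\ref{thm:entropy}).
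\item In the fixed-confidence setting, we give a finite-time bound for every language model and every individual text. The cost per word is proportional to the rank of the true word given the \emph{true} prefix, plus a logarithmic term bounded independently of the text length (Theorem~\ref{thm:text}). That term is necessary, and for long contexts its constant is optimal (Theorem~\ref{thm:fc}). Agents that consult the model only at their own decisions can be exponentially slower (Proposition~\ref{prop:plugin}).
\end{itemize}

\subsection{Related work}

We discuss bandits first, then search and coding, and then BCI.

For a single task, prior-dependent fixed-budget bounds were given by \citet{atsidakou2022} and \citet{nguyen2024}. \citet{balagopalan2026} showed that fixed budget is no harder than fixed confidence up to logarithmic factors. For several tasks, \citet{azizi2022} studied conditionally independent instances. Apart from \citet{zhou2023}, the closest work on dependent optimal arms is that of \citet{min2023}. They extended the analysis of \citet{russo2016} to bound regret by the entropy rate of the optimal actions, and proved lower bounds for a family of examples. With entropy $h$ and $n$ flashes per word, their general bound has order $\sqrt{Jh/n}$. It is uninformative when $n=o(J)$, which is where our thresholds lie. Inequality \eqref{eq:ledger} below is an individual-sequence form of their entropy argument.

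Our proofs borrow several tools. The scan in Section~\ref{sec:sampling} is the cumulative-sum search of \citet{lai2011}. The constant $\kappa$ is classical in sequential analysis \citep{siegmund1985} and change-point estimation \citep{hinkley1970}. Enumerating corrections by their size follows sequential decoding \citep{fano1963,arikan1996}, and indexing experts by error patterns follows \citet{bendavid2009}. The hard priors are built from random trellis codes \citep{viterbi1967} and from extractors for bit-fixing sources \citep{chor1985}. The second construction is related to the lower bound for noisy parity \citep{feige1994}. Communication theory has analogues of both of our phenomena: variable-length codes are more reliable than block codes \citep{burnashev1976}, and tracking a process requires recovery from arbitrarily old errors \citep{sahai2006}. Those results concern a designed encoder. Here the prior is given, and the agent can only test the current word.

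In BCI research, adaptive stopping \citep{throckmorton2013} and filtering over several candidate texts \citep{speier2015} have both been found useful in experiments. In our model, the worst-case cost can grow exponentially if either is given up.

\section{Sequential best-arm identification}

There are $M$ tasks and $J$ arms, which we call words. The optimal arm of task $m$ is $A_m^*\in[J]=\{1,\ldots,J\}$. Flashing word $a$ during task $m$ gives the reward
\[
R=\Delta\,\II\{a=A_m^*\}+\eta ,
\]
where the noise variables $\eta$ are independent standard Gaussians. This is the target/non-target model of \citet{zhou2023}, with the baseline and the gap $\Delta>0$ calibrated in advance. After $\tau_m$ flashes the agent announces a word $\psi_m$ and moves to the next task. The agent knows $\Delta$, $M$ and the prior. It may randomize and may remember everything it has observed. It has \emph{feedback} if it is told $A_m^*$ after task $m$. Unless stated otherwise, there is no feedback. Logarithms are natural, and $D=\Delta^2/2$.

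We measure accuracy by the word error rate
\[
\err=\frac1M\sum_{m=1}^M\PP(\psi_m\ne A_m^*).
\]
In the fixed-budget setting, $\tau_m\le n$ for all $m$, and the cost is $n$. In the fixed-confidence setting, the $\tau_m$ are stopping times, and the cost is $M^{-1}\sum_m\EE\tau_m$. We require $\err\le\delta$ in both settings so that they can be compared. The fixed-confidence criterion of \citet{zhou2023} instead requires the whole text to be correct. Theorem~\ref{thm:text} covers that criterion on replacing $\delta$ by $\delta/M$.

\subsection{Prior specification}

A language model $\rho$ specifies a next-word distribution $\rho_m(\cdot\mid x_{<m})$ for every position $m$ and prefix $x_{<m}$. For $2\le b\le J$ and $1\le L\le M$, let $\cL(J,b,L)$ be the class of models with two properties:
\begin{itemize}
\item $\rho_m(\cdot\mid x_{<m})$ is supported on a list $\cS_m(x_{<m})$ of $b$ distinct words, ordered by decreasing probability, with zero probabilities allowed;
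\item the distribution and its list depend only on $m$ and the \emph{context}, that is, the last $L$ words.
\end{itemize}
These are top-$b$ truncation and a finite context window. The choice $b=J$, $L=M$ imposes no restriction. A text $x$ is \emph{admissible} if $x_m\in\cS_m(x_{<m})$ for all $m$. We then write $r_m(x)$ for the position of $x_m$ in that list.

Let $\nFB$ and $\nFC$ be the supremum over $\rho\in\cL(J,b,L)$ of the optimal cost of achieving $\err\le\delta$ in the two settings. With feedback, both costs are at most $b\lceil 8\Delta^{-2}\log(b/\delta)\rceil$, whatever $J$, $L$ and $M$ are. The agent simply flashes the $b$ listed words equally often and compares their mean rewards with $\Delta/2$.

\section{Algorithms without feedback}

We describe one sampling procedure for each setting, and then explain how to carry uncertainty between tasks.

\subsection{Sampling procedure and stopping rule}\label{sec:sampling}

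A \emph{visit} to a word is a run of consecutive flashes of it. The \emph{score} of a visit is its log-likelihood ratio, the sum of $\Delta R-D$ over its flashes.

\paragraph{Fixed budget} The procedure $\Probe(p)$ takes a distribution $p$ on $[J]$ and has parameters $n$, $b$ and $\gamma\in(0,1)$.
\begin{enumerate}
\item Draw a word from $q=\gamma p+(1-\gamma)\,\mathrm{Unif}[J]$ and visit it until the score is first nonpositive. Repeat this scan with independent draws, and interrupt it after $\lceil(1-\gamma)n\rceil$ flashes.
\item The \emph{candidates} are the word flashed last and all words $j$ with $p(j)\ge1/(2b)$.
\item Flash each candidate $\lfloor\gamma n/(2b+1)\rfloor$ more times. Return a candidate whose mean reward in this step exceeds $\Delta/2$, or $\perp$ if there is none.
\end{enumerate}
A \emph{fault} occurs if some candidate is misclassified in step 3. For large $n$, the Gaussian tail bound shows that, given the candidates, a fault has probability at most $\beta=e^{-c_0n}$, where $c_0=\gamma\Delta^2/(32b)$.

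\paragraph{Fixed confidence} The procedure \Search\ takes $\epsilon\in(0,1)$ and a finite list containing every word, possibly with repetitions. In phase $i=0,1,\ldots$ it visits the first $2^i$ entries, or all entries if there are fewer. The $v$th visit overall ends when its score is at most $-\log4$ or at least $\log(2v^2/\epsilon)$. In the second case the procedure stops and returns that word.

\subsection{Prior update and decision rule}

In each of the following rules, $\psi_m$ is the word returned by the sampling procedure, or an arbitrary word if $\perp$ is returned. The first two rules use a fixed budget and the last two use adaptive stopping.

\paragraph{Weighted prefixes} Keep a distribution $w_m$ on prefixes of length $m$, starting from the empty prefix. Put $\tilde w_m(y)=w_{m-1}(y_{<m})\rho_m(y_m\mid y_{<m})$, let $p_m$ be its last marginal, and let $Y_m=\Probe(p_m)$. If $Y_m\ne{\perp}$ and $p_m(Y_m)>0$, set
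\[
w_m(y)=\tilde w_m(y)\left(\beta+(1-\beta)\frac{\II\{y_m=Y_m\}}{p_m(Y_m)}\right).
\]
Otherwise set $w_m=\tilde w_m$.

\paragraph{Context sets} Keep a set $\cK$ of contexts, initially containing only the empty one. Let $Y_m=\Probe(p_m)$, where
\[
p_m(j)=\frac{|\{y\in\cK:j\in\cS_m(y)\}|}{b|\cK|}.
\]
Extend each context by each word of its list, retaining the last $L$ words. If $Y_m\ne{\perp}$, keep only the extensions by $Y_m$. After every period of $T=\lceil\beta^{-1/2}\rceil$ tasks, reset $\cK$ to the set of all contexts. If $\cK$ becomes empty, act arbitrarily until the next reset.

\paragraph{Local corrections} A correction of order $k\ge0$ at task $m$ consists of positions $t_1<\dots<t_k<t_{k+1}=m$ with $t_{i+1}-t_i\le L$, and indices $c_1,\ldots,c_k\in[b]$. Start from $y=\psi_{<m}$ and, for $i=1,\ldots,k$ in turn, replace $y_{t_i}$ by entry $c_i$ of $\cS_{t_i}(y_{<t_i})$. Concatenate the resulting lists $\cS_m(y)$ in increasing order of $k$, append the vocabulary, and run \Search. Only the part of the list that is visited needs to be generated.

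\paragraph{Global corrections} Extend each list to an ordering of the vocabulary, and let $r(j\mid y)$ be the position of $j$ after the prefix $y$. An expert is a string $e\in\{0,\ldots,J\}^M$. Its text $y^e$ has $y^e_t=\psi_t$ if $e_t=0$, and $y^e_t=e_t$ otherwise. Its loss is $\lambda_t(e)=r(\psi_t\mid y^e_{<t})/J$. Let $\pi$ be the product distribution giving each coordinate mass $1-1/J$ at $0$ and mass $J^{-2}$ at each word. At task $m$, draw $e$ with probability
\[
\pi_m(e)\propto\pi(e)\exp\Big(-\sum_{t<m}\lambda_t(e)\Big),
\]
and run \Search\ on the ordering that follows $y^e_{<m}$.

\section{Theoretical results}

In asymptotic statements, $\Delta>0$, $b\ge2$ and $\delta\in(0,1)$ are fixed. We write $\asymp$ for equality up to factors depending only on $\Delta$ and $b$. With $\Phi$ the standard normal distribution function, define
\[
\kappa=\exp\Big(-2\sum_{t=1}^\infty\frac{\Phi(-\Delta\sqrt t/2)}{t}\Big),
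\qquad
n^\star=\frac{J\log b}{\kappa\log J}.
\]
For example, $\kappa\approx0.64$ when $\Delta=2$. We begin with the fixed-budget setting.

\begin{theorem}\label{thm:fb}
Let $J,L\to\infty$, with $M\ge\max\{L,\log^3J\}$.
\begin{itemize}
\item[(a)] $\displaystyle \nFB\asymp\min\Big\{\log M,\ L\log\Big(1+\frac{n^\star}{L}\Big)\Big\}$.
\item[(b)] If $\min\{L,\log M\}/n^\star\to\infty$, then $\nFB=(1+o(1))n^\star$. More precisely, fix $\varepsilon\in(0,1)$. With budget $\lfloor(1+\varepsilon)n^\star\rfloor$, every model in $\cL(J,b,L)$ admits an agent with $\err=o(1)$. With budget $\lfloor(1-\varepsilon)n^\star\rfloor$, there is a model on which every agent has $\err=1-o(1)$.
\end{itemize}
\end{theorem}

The threshold has a simple interpretation. An agent that has lost track of the text finds the current word with probability about $\kappa n/J$, and gains about $\log J$ nats when it does. Meanwhile the text adds $\log b$ nats per word. Below $n^\star$, recovery is much rarer than losing track. Part (a) also shows that a union bound over the $M$ tasks, which costs $\log M$, has the optimal order until the other term takes over. This is so even if only one word in a hundred has to be correct.

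We next constrain only the entropy of the prior, which is the quantity used by \citet{zhou2023}. Here the absence of feedback matters already for short texts.

\begin{theorem}\label{thm:entropy}
Fix $h>0$. Let $J\to\infty$, $M/\log J\to\infty$ and $J/\log^2J\le n=o(J)$. Consider all priors with $\sum_m\mathbb H(A_m^*\mid A_{<m}^*)\le hM$. The supremum over these priors of the optimal word error rate with budget $n$ is
\[
(1+o(1))\min\Big\{1,\ \frac{hJ}{\kappa n\log J}\Big\}\quad\text{without feedback},
\qquad
(1+o(1))\frac{h}{\log J}\quad\text{with feedback}.
\]
\end{theorem}

Error propagation thus multiplies the worst-case error by $J/(\kappa n)$, until the error reaches one. The bound printed in Theorem 1 of \citet{zhou2023} depends only logarithmically on $J$ and needs an additional factor. For $M=1$ and a uniform prior, every agent has error at least $1-(n+1)/J$ (Lemma~\ref{lem:uniform}), whereas that bound tends to zero at $n=\sqrt J$.

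We now turn to the fixed-confidence setting. The next result holds for all parameter values.

\begin{theorem}\label{thm:text}
Let $\rho\in\cL(J,b,L)$, $\delta\in(0,1)$ and $\Lambda=\min\{4b^2L^2,\,9J\log J\}$. There is an agent without feedback such that, on every admissible text $x$, each word is wrong with probability at most $\delta$, and
\[
\frac1M\sum_{m=1}^M\EE\tau_m\le\frac{2}{\Delta^2}\log\max\Big\{\frac1\delta,\Lambda\Big\}
+C\Big(1+\frac1{\Delta^2}\Big)\frac1M\sum_{m=1}^Mr_m(x),
\]
where $C$ is a universal constant.
\end{theorem}

The second term is the effect of the prior. It uses the rank given the true prefix, although that prefix is never revealed. When the text is drawn from $\rho$, the mean rank is the conditional guesswork \citep{massey1994,arikan1996}. The text need not be drawn from $\rho$, however, and for $b=J$ every text is admissible, so the result covers misspecified language models. \citet{zhou2023} conjectured that the prior reduces a cost of \STTS\ that is of lower order in $\log(1/\delta)$. Theorem~\ref{thm:text} gives a guarantee of this kind for a different sampling rule.

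\begin{theorem}\label{thm:fc}
As $J,L\to\infty$ with $M\ge L$,
\[
(1-\delta-o(1))\frac{2}{\Delta^2}\log\min\{J,L\}\ \le\ \nFC\ \le\ (1-\delta+o(1))\frac{2}{\Delta^2}\log\min\{J,L^2\}.
\]
\end{theorem}

The two bounds agree when $L\ge J$, and otherwise differ asymptotically by a factor of at most two. Table~\ref{tab:summary} compares the two settings.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & $1\ll L\le J^{0.99}$ & $L\ge J$\\
\midrule
Feedback, either setting & $O(1)$ & $O(1)$\\
No feedback, fixed confidence & $\Theta(\log L)$ & $\sim 2(1-\delta)\Delta^{-2}\log J$\\
No feedback, fixed budget & $\Theta(L\log J)$ & $\sim J\log b/(\kappa\log J)$\\
\bottomrule
\end{tabular}
\caption{Worst-case flashes per word as the text length tends to infinity.}
\label{tab:summary}
\end{table}

Adaptive stopping is not sufficient by itself. Call an algorithm \emph{plug-in} if, like \STTS, it accesses the model only by receiving $\rho_m(\cdot\mid\psi_{<m})$ at the start of task $m$.

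\begin{proposition}\label{prop:plugin}
For large $J$ and $M$, a plug-in algorithm with $\err\le\delta$ on every model in $\cL(J,2,M)$ has cost at least $c\min\{J,\log M\}$ on one of them, where $c>0$ depends only on $\Delta$ and $\delta$.
\end{proposition}

\section{Conclusion}

A speller can keep the benefit of a language model over arbitrarily long texts without being told any word. It suffices to stop adaptively and to consider corrections of earlier decisions. Under a fixed budget, error propagation is a limitation of the problem itself, and in the worst case it removes almost all of the benefit.

Our lower bounds use artificial language models, and we do not claim that natural language attains them. The full exponential separation requires exponentially long texts. Among our update rules, only local corrections avoid maintaining a possibly exponential number of hypotheses. The exact constants for short contexts, and the extension to flashing several words at once, remain open.

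\appendix

\section{Lemmas for a single task}

Let $W_t$ be the score after $t$ flashes of one word. Its increments have law $\mathcal N(D,\Delta^2)$ for the target and $\mathcal N(-D,\Delta^2)$ for any other word. Write $\PP_+$ and $\PP_-$ for these two cases. We use three standard facts.

First, Ville's inequality gives $\PP_+(\inf_tW_t\le-a)\le e^{-a}$ and $\PP_-(\sup_tW_t\ge a)\le e^{-a}$ for $a>0$.

Second, the Gaussian mean excess function is decreasing. For $\xi\sim\mathcal N(D,\Delta^2)$ and $z\ge0$ we thus have $\EE[\xi-z\mid\xi\ge z]\le\EE[\xi\mid\xi\ge0]\le D+\Delta$. This bounds the mean overshoot of a boundary in the direction of the drift. By Wald's identity, the mean time to fall below $-a$ under $\PP_-$ is at most $(a+D+\Delta)/D$.

Third, let $\sigma=\inf\{t\ge1:W_t\le0\}$. The Sparre Andersen--Spitzer identities \citep[Section XII.7]{feller1971} give
\begin{equation}\label{eq:spitzer}
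\PP_+(\sigma=\infty)=e^{-\sum_t\PP_+(W_t\le0)/t}=\sqrt\kappa,
\qquad
\EE_-\sigma=e^{\sum_t\PP_-(W_t>0)/t}=1/\sqrt\kappa .
\end{equation}

\begin{lemma}\label{lem:probe}
Let $s$ be the probability that the target $x$ is a candidate in $\Probe(p)$. Then $s=1$ if $p(x)\ge1/(2b)$, and always
\[
s\ge\frac{y}{1+y},\qquad y=\kappa(1-\gamma)n\Big(\gamma p(x)+\frac{1-\gamma}{J}\Big).
\]
\end{lemma}

\begin{proof}
The first claim holds by definition. For the second, let the scan run without interruption, and let $V$ count the visits that begin within its first $n'=\lceil(1-\gamma)n\rceil$ flashes. Each visit is infinite with probability $q(x)\sqrt\kappa$. Hence an infinite visit begins within these flashes with probability $s'=q(x)\sqrt\kappa\,\EE V$, and $s\ge s'$. If none does, the $V$ visits are finite and have total length at least $n'$. Also
\[
\EE_+[\sigma;\sigma<\infty]=\EE_-[\sigma e^{W_\sigma}]\le\EE_-\sigma=1/\sqrt\kappa .
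\]
Wald's identity gives $n'(1-s')\le\EE V/\sqrt\kappa=s'/(\kappa q(x))$, which rearranges to the claim.
\end{proof}

\begin{lemma}\label{lem:kappa}
Every possibly randomized stopping time $\tau$ of the score satisfies $\PP_+(\tau=\infty)\le\kappa\,\EE_-\tau$.
\end{lemma}

\begin{proof}
We may assume that $0<\EE_-\tau<\infty$. The event $\{\tau\ge1\}$ is independent of the rewards, so by conditioning we may also assume $\tau\ge1$. Consider $T$ rewards, of which the first $\nu$ are non-target and the rest are target, with $\nu$ uniform on $\{0,\ldots,T-1\}$.

Run independent copies of $\tau$ one after another along these rewards, and estimate $\nu$ by the starting time of the unfinished copy. This is correct whenever a copy starts at $\nu$ and never stops. Under $\PP_-$, the expected number of copies starting before $T$ is at least $T/\EE_-\tau$, by Wald's identity. The estimate is therefore correct with probability at least $\PP_+(\tau=\infty)/\EE_-\tau$.

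The Bayes optimal estimate is the minimizer of $W_t$ over $0\le t<T$. Reversing time before $\nu$ shows that its success probability is
\[
\frac1T\sum_{\nu=0}^{T-1}\PP_-(W_1,\ldots,W_\nu<0)\,\PP_+(W_1,\ldots,W_{T-1-\nu}>0).
\]
By symmetry and \eqref{eq:spitzer}, this tends to $\kappa$ as $T\to\infty$.
\end{proof}

A \emph{transcript} consists of the flashes, the rewards and the agent's random choices. Let $Z(j)$ be the total score of word $j$ in a task, with $Z(j)=0$ if $j$ is not flashed. Write $\PP_j$ for the law of the transcript when the target is $j$, and $\PP_0$ for the \emph{null law}, under which every reward is pure noise. Then $d\PP_j/d\PP_0=e^{Z(j)}$.

For the lower bounds we flatten the likelihood with the auxiliary variable of slice sampling \citep{neal2003}. Given the transcript and the target $X$, draw $U$ uniformly from $[0,e^{Z(X)}]$, and put $\cC=\{j:e^{Z(j)}\ge U\}$. Given $X=j$, the transcript and $U$ have joint density $\II\{j\in\cC\}$ with respect to $\PP_0$ times Lebesgue measure.

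\begin{lemma}\label{lem:uniform}
Let $X$ be uniform on $[J]$, and let the agent use at most $n=\alpha J$ flashes, where $0<\alpha\le1/2$. Then $\PP(\psi=X)\le(n+1)/J$. For every nondecreasing $g$ with $g(1)=0$,
\begin{equation}\label{eq:crude}
\EE g(J/|\cC|)\le\alpha g(J)+g\big(1/(1-\alpha)\big).
\end{equation}
If $\alpha\ge\log^{-2}J$, then as $J\to\infty$, uniformly over agents and $g$,
\begin{equation}\label{eq:sharp}
\EE g(J/|\cC|)\le(1+o(1))\kappa\alpha\, g(J)+\alpha g(\log^4J)+g\big(1/(1-\alpha)\big).
\end{equation}
\end{lemma}

\begin{proof}
Couple the task with a null run that uses the same noise. The runs agree until $X$ is flashed, and the null run is independent of $X$. Hence $X$ is flashed with probability at most $\alpha$, and it is flashed or announced with probability at most $(n+1)/J$. If $X$ is not flashed, then $U\le1$ and $\cC$ contains all unflashed words. Thus $\PP(|\cC|<J-n)\le\alpha$, which gives \eqref{eq:crude}.

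Put $a=\log\log J$ and $f=\PP(Z(X)\ge a)$. We build a stopping time for one stream of rewards. Assign the stream to a uniformly chosen word $j$, simulate noise for all other words, and run the agent. Stop if $Z(j)<a$ at the end. Otherwise keep sampling the stream until its score has fallen by $a$. Since $\PP_0(Z(j)\ge a)\le e^{-a}\PP_j(Z(j)\ge a)$, Lemma~\ref{lem:kappa} gives
\[
(1-e^{-a})f\le\kappa\Big(\alpha+e^{-a}f\,\frac{a+D+\Delta}{D}\Big).
\]
Therefore $f\le(1+o(1))\kappa\alpha$. Let $K=n/\log^2J$. If $Z(X)<a$, then $U<e^a$, so the density formula gives
\[
\PP(|\cC|\le K)\le f+\EE_0\int_0^{e^a}\frac{|\cC|}{J}\,\II\{|\cC|\le K\}\,dU\le f+\frac{\alpha}{\log J}.
\]
If $|\cC|>K$, then $J/|\cC|\le\log^4J$. Together with $\PP(|\cC|<J-n)\le\alpha$, this proves \eqref{eq:sharp}.
\end{proof}

\begin{lemma}\label{lem:search}
If the target first occurs at position $r$ of the list, then \Search\ errs with probability at most $\epsilon$. Its expected number of flashes is at most $D^{-1}\log(1/\epsilon)+C(1+\Delta^{-2})r$, for a universal constant $C$.
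\end{lemma}

\begin{proof}
By Ville's inequality, the error probability is at most $\sum_v\epsilon/(2v^2)\le\epsilon$. Every phase from $i_0=\lceil\log_2r\rceil$ onward includes the target, and a visit to the target fails with probability at most $1/4$. The total number $V$ of visits thus satisfies
\[
\EE V\le\sum_{i\ge0}2^{i_0+i+1}4^{-i}\le8r .
\]
A non-target visit has mean length at most $(\log4+D+\Delta)/D$. For a target visit, $D$ times the mean length equals the mean final score. That score is negative unless the visit ends the search. Summing over visits, the expected number of target flashes is at most
\[
\frac{\EE\log(2V^2/\epsilon)+D+\Delta}{D}\le\frac{\log(1/\epsilon)+\log(128r^2)+D+\Delta}{D}.
\]
Adding the non-target flashes proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:fb}}

\subsection{Upper bounds}\label{sec:fbupper}

Fix an admissible text $x$. All estimates are uniform in $x$ and $M$.

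\paragraph{Arbitrary contexts} Run weighted prefixes with a model for which $\rho(x)>0$, a small fixed $\gamma$, and a budget $J/\log^2J\le n=o(J)$. The update from $\tilde w_m$ to $w_m$ multiplies the weight of the true prefix by at least $(1-\beta)/p_m(x_m)$ if $Y_m=x_m$, by $1$ if $Y_m={\perp}$, and by at least $\beta$ otherwise. The last case has probability at most $\beta$. Since $w_M(x)\le1$,
\begin{equation}\label{eq:ledger}
\frac1M\sum_{m=1}^M\EE\Big[\II\{Y_m=x_m\}\log\frac1{p_m(x_m)}\Big]\le\frac1M\log\frac1{\rho(x)}+2\beta+\beta\log\frac1\beta .
\end{equation}
Call word $m$ \emph{hidden} if $p_m(x_m)<\log^2J/n$, and let $f$ be the expected fraction of hidden words. By Lemma~\ref{lem:probe}, a word that is not hidden is returned with conditional probability $1-O(\log^{-2}J)$. Hence
\begin{equation}\label{eq:errf}
\err\le f+O(\log^{-2}J).
\end{equation}
For large $J$, every word is returned with conditional probability at least $(1-3\gamma)\kappa n/J$. A hidden word has $\log(1/p_m(x_m))\ge\log J-4\log\log J$. Its conditional contribution to the sum in \eqref{eq:ledger} is therefore at least
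\begin{equation}\label{eq:iota}
\iota=(1-4\gamma)\kappa n\log J/J .
\end{equation}

Now take $n=\lfloor(1+\varepsilon)n^\star\rfloor$, and run the rule with the model that is uniform on each list $\cS_m$. Then $\rho(x)=b^{-M}$ and $p_m(j)\le1/b$ for all $j$. Choose $\gamma$ so small that $\iota\ge(1+\varepsilon/2)\log b$. Inequality \eqref{eq:ledger} gives
\[
f(1+\varepsilon/2)\log b+(1-f)(1-o(1))\log b\le\log b+o(1).
\]
Thus $f=o(1)$, which proves the upper bound in (b). When $L\ge n^\star$ we have $L\log(1+n^\star/L)\ge n^\star\log2$, so a budget of order $L\log(1+n^\star/L)$ suffices in that case.

\paragraph{Short contexts} Suppose $L<n^\star$. Put $u=\log(1+n^\star/L)$, $\theta=u/\log J\le1$ and $n=\lceil C_1Lu\rceil$, where $C_1$ is a large constant. Then $n=o(J)$ and $u\ge\log2$. Also $Lu/\log J\to\infty$, because $L\to\infty$. Run context sets with $\gamma=1/2$.

Couple each period with one in which step 3 of \Probe\ is always correct. They differ with probability at most $T\beta$. In the fault-free period, $\cK$ always contains the true context. Write $p=p_m(x_m)\le1/b$, and let $s$ be the probability that $x_m$ is a candidate. The next set $\cK'$ has size at most $bp|\cK|$ if $x_m$ is a candidate, and at most $b|\cK|$ otherwise. Conditionally on the past,
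\[
\EE|\cK'|^{-\theta}\ge|\cK|^{-\theta}\,b^{-\theta}\big(1+s(p^{-\theta}-1)\big).
\]
If $p\ge1/(2b)$, the word is identified and $|\cK|$ does not increase. We claim that
\begin{equation}\label{eq:gain}
1+s(p^{-\theta}-1)\ge(3b/2)^\theta\qquad\text{whenever }p<1/(2b).
\end{equation}

If $p\ge n^{-1/2}$, then $s=1-o(1)$. By the weighted arithmetic-geometric mean inequality, the left side is at least $(2b)^{s\theta}$, which suffices. For smaller $p$, convexity in $\theta$ shows that it is enough to prove $s(p^{-\theta}-1)\ge3b\theta/2$. Lemma~\ref{lem:probe} gives $s\ge(\kappa/8)\min\{1,n\max\{p,1/J\}\}$. There are three ranges.
\begin{itemize}
\item If $1/n\le p<n^{-1/2}$, the product is at least $(\kappa/16)\theta\log n$.
\item If $p\le1/J$, it is at least $(\kappa n/(8J))(e^u-1)\ge(C_1/8)\theta\log b$.
\item If $1/J<p<1/n$, it is at least $(\kappa n/8)(p^{1-\theta}-p)$. This is concave in $p$, so it is at least the smaller of its endpoint values, which were just bounded.
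\end{itemize}
This proves \eqref{eq:gain} for large $C_1$ and $J$.

The potential $|\cK|^{-\theta}$ lies in $[e^{-uL},1]$, since $1\le|\cK|\le J^L$. By \eqref{eq:gain}, its conditional mean increases by at least $\theta e^{-uL}/3$ at each word with $p<1/(2b)$. A fault-free period therefore has at most $3e^{uL}/\theta$ errors in expectation. The first such period has none, because $\cK$ remains a singleton. There are at most $M/T$ later periods, so
\[
\err\le T\beta+\frac{3e^{uL}}{\theta T}=o(1)
\]
provided that $C_1\ge6/c_0$.

\paragraph{Short texts} Flash each word of $\cS_m(\psi_{<m})$ exactly $\lfloor n/b\rfloor$ times and compare its mean reward with $\Delta/2$. The probability of any error is at most $Mb\exp(-\lfloor n/b\rfloor\Delta^2/8)$. This is $o(1)$ when $n$ is a large multiple of $\log M$, which completes the upper bound in (a).

\subsection{Lower bounds}\label{sec:fblower}

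\paragraph{Step 1: Parameters} We treat (a) and (b) together, using a model with context length $L'\le L$.

For (a), let $G$ be the minimum in the statement, and let $c>0$ be a small constant. Set
\[
n=\lfloor cG\rfloor,\quad L'=\min\{L,\lfloor n^\star\rfloor,\lfloor\log M\rfloor\},\quad u=\log(1+n^\star/L'),\quad\zeta=1/2 .
\]
Then $u\ge\log2$, and checking the three possible values of $L'$ gives $G\le2L'u$. For (b), set
\[
n=\lfloor(1-\varepsilon)n^\star\rfloor,\quad L'=\min\{L,J\},\quad u=\varepsilon/2,\quad\zeta=\varepsilon/4 .
\]
In both cases put $\theta=u/\log J\le1$ and $\alpha=n/J=O(1/\log J)$. For a uniform target and any agent, we claim that
\begin{equation}\label{eq:moment}
\EE\big[(J/|\cC|)^\theta-1\big]\le(1-\zeta)\theta\log b .
\end{equation}
In case (a), \eqref{eq:crude} bounds the left side by $\alpha(e^u-1)+2\alpha\theta\le(2c/\kappa+o(1))\theta\log b$. In case (b), \eqref{eq:sharp} bounds it by
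\[
(1+o(1))\kappa\alpha(e^u-1)+O(\alpha\theta\log\log J)\le\big((1-\varepsilon)e^{\varepsilon/2}+o(1)\big)\theta\log b,
\]
and $(1-\varepsilon)e^{\varepsilon/2}\le1-\varepsilon/3$. This proves \eqref{eq:moment}. Finally, define
\[
\ell=\Big\lfloor\frac{L'\log J}{8\log b}\Big\rfloor,\quad k=2\ell,\quad k_0=\lfloor\log_bJ\rfloor,\quad\mu=\frac{\zeta\log b}{2},\quad z_0=\frac{\mu\ell}{4}.
\]
Eventually $\max\{L',k_0\}\le k\le J\log J$ and $\theta z_0\ge\zeta uL'/72$. Moreover $z_0/\log J\to\infty$.

\paragraph{Step 2: The language model} Let $\xi_1,\xi_2,\ldots$ be independent uniform symbols in $[b]$, with $\xi_t=1$ for $t\le0$. The \emph{state} at time $m$ is $(\xi_{m-k+1},\ldots,\xi_m)$, and $A_m^*$ is its image under a table $F_m:[b]^k\to[J]$. The tables repeat with period $k$. Choose $F_1,\ldots,F_k$ independently as follows. For each value of the first $k-k_0$ coordinates, map the last $k_0$ coordinates into $[J]$ by an independent uniformly random injection. With probability tending to one, the tables have three properties.

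\begin{itemize}
\item[(P1)] Starting from any state, the word produced after $i\ge1$ fresh symbols takes each value with probability at most $q_i=b^{-\min\{i,k_0\}}$.
\item[(P2)] The position and the last $L'$ words determine the state.
\item[(P3)] Let $0\le m-t<k$. Fix the symbols up to time $t$ and sets $\cC_{t+1},\ldots,\cC_m\subseteq[J]$. Let $\cT$ be the set of continuations up to time $m$ whose words lie in these sets. If $|\cT|\ge J^7$, then among their $b|\cT|$ extensions, every word occurs at time $m+1$ with frequency between $(1-1/J)/J$ and $(1+1/J)/J$.
\end{itemize}

Property (P1) always holds, by injectivity.

For (P2), injectivity shows that a state and the next word determine the next state. This handles the first $L'$ positions. It also shows that if two symbol sequences have the same last $L'$ words but different final states, then their states differ at all $L'$ times. For a given such pair, the words agree with probability at most $J^{-L'}$. A union bound gives failure probability at most $kb^{2(k+L')}J^{-L'}\le k(b^2/\sqrt J)^{L'}=o(1)$.

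For (P3), the set $\cT$ depends only on tables independent of $F_{m+1}$, and its extensions have distinct states. The number of extensions mapped to a given word is a sum of at most $b|\cT|$ independent Bernoulli variables, one for each injection involved. Its mean is $b|\cT|/J$. Hoeffding's inequality bounds the probability of a violation by $2e^{-2J^3}$. The number of cases is at most $Jk^2b^k2^{Jk}=\exp(O(J^2\log J))$.

Fix tables with these properties. By (P2) they define a model in $\cL(J,b,L)$, where contexts that never occur are assigned arbitrary lists. Fix any agent with budget $n$. It may depend on all the tables.

\paragraph{Step 3: Growth of the set of possible texts} Attach an auxiliary variable $U_m$ and a set $\cC_m$ to each task, as before Lemma~\ref{lem:uniform}. For $t\le m$, let $\cF(t,m)$ be generated by $\xi_{\le t}$ and by the transcripts and auxiliary variables of the first $m$ tasks. Let $\cT(t,m)$ be the set of continuations of $\xi_{\le t}$ whose words lie in $\cC_{t+1},\ldots,\cC_m$, and put $N(t,m)=|\cT(t,m)|$.

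Given the symbols, the transcripts and auxiliary variables have density $\prod_s\II\{A_s^*\in\cC_s\}$ with respect to the null law times Lebesgue measure. Hence, given $\cF(t,m)$, the true continuation is uniform on $\cT(t,m)$.

Suppose $m-t<k$ and $N(t,m)\ge J^7$. By (P3), the conditional law of the next word is within a factor $1\pm1/J$ of uniform, and
\[
N(t,m+1)\ge(1-1/J)\,b\,N(t,m)\,|\cC_{m+1}|/J .
\]
By \eqref{eq:moment}, for large $J$,
\[
\EE\Big[\Big(\frac{N(t,m)}{N(t,m+1)}\Big)^\theta\,\Big|\,\cF(t,m)\Big]\le\frac{1+(1+1/J)(1-\zeta)\theta\log b}{(b(1-1/J))^\theta}\le e^{-\theta\mu}.
\]
Now suppose $N(t,m_0)\ge J^7e^z$ with $z>0$. The process $(N(t,m_0)/N(t,m))^\theta e^{\theta\mu(m-m_0)}$, stopped when it first exceeds $e^{\theta z}$, is a supermartingale, because $N(t,m)\ge J^7$ before that time. By Ville's inequality, with conditional probability at least $1-e^{-\theta z}$,
\begin{equation}\label{eq:growth}
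N(t,m)\ge N(t,m_0)\,e^{\mu(m-m_0)-z}\qquad\text{for all }m_0\le m\le t+k .
\end{equation}

\paragraph{Step 4: Recovery is rare} For a positive multiple $t$ of $\ell$, say that the agent is \emph{lost at $t$} if $N(t-\ell,t)\ge e^{2z_0}$. Condition on $\cF(t-\ell,t)$ and suppose it is lost. Apply \eqref{eq:growth} with $z=z_0$. Except with probability $e^{-\theta z_0}$, we have $N(t-\ell,m)\ge J^7$ for all $t\le m\le t+\ell$, and
\[
N(t-\ell,t+\ell)\ge N(t-\ell,t)\,e^{3z_0}.
\]
Partition $\cT(t-\ell,t+\ell)$ according to the first $\ell$ symbols. There are at most $N(t-\ell,t)$ classes, and the class of the true continuation has size $N(t,t+\ell)$. Given $\cF(t-\ell,t+\ell)$, the true continuation is uniform. On the displayed event, its class therefore has fewer than $e^{2z_0}$ members with probability at most $e^{-z_0}$.

Thus an agent lost at $t$ is also lost at $t+\ell$, except with probability
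\[
\epsilon_1=2e^{-\theta z_0}\le2e^{-\zeta uL'/72}.
\]
By (P3) and Lemma~\ref{lem:uniform}, each word in $(t,t+\ell]$ is then identified with probability at most $\epsilon_1+2(n+1)/J=o(1)$.

\paragraph{Step 5: Getting lost is less rare} Condition on $\cF(t,t)$, so that all earlier symbols are known. Let $d=\lceil\log_b(2J^8)\rceil$, which is eventually at most $\ell/2$. For large $J$,
\[
\sum_{i\le d}\sqrt{q_i}\le\frac1{\sqrt2-1}+d\sqrt{b/J}\le3 .
\]
Put $a_i=12(D+\Delta)n\sqrt{q_i}$. Call a continuation of length $d$ \emph{viable} if, for every $i\le d$, its word in task $t+i$ has total score at least $-a_i$.

Run these $d$ tasks under the null law, and choose an independent uniform continuation. In each task $\sum_j\EE_0|Z(j)|\le(D+\Delta)n$. By (P1) and Markov's inequality, the continuation fails to be viable with probability at most
\[
\sum_{i\le d}q_i(D+\Delta)n/a_i\le1/4 .
\]
So with null probability at least $1/2$, at least half of all continuations are viable. For such transcripts, if $U_{t+i}\le e^{-a_i}$ for all $i$, then $N(t,t+d)\ge b^d/2\ge J^8$. The actual density of the transcripts and auxiliary variables is $N(t,t+d)/b^d$, which is then at least $1/2$. Consequently
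\[
\PP\big(N(t,t+d)\ge J^8\mid\cF(t,t)\big)\ge\tfrac14e^{-\sum_ia_i}\ge\tfrac14e^{-36(D+\Delta)n}.
\]
On this event, apply \eqref{eq:growth} with $m_0=t+d$ and $z=\log J$. With probability at least $1-e^{-u}$ we get $N(t,t+\ell)\ge e^{\mu\ell/2}=e^{2z_0}$. Whatever the past, the agent is therefore lost at $t+\ell$ with probability at least
\[
\epsilon_0=\tfrac14(1-e^{-u})\,e^{-36(D+\Delta)n}.
\]

\paragraph{Step 6: Conclusion} Let $y_i$ be the probability of not being lost at $i\ell$, with $y_0=1$. Steps 4 and 5 give $y_{i+1}\le\epsilon_1+(1-\epsilon_0)y_i$, so $y_i\le\epsilon_1/\epsilon_0+(1-\epsilon_0)^i$. Hence
\[
1-\err\le o(1)+\frac{\epsilon_1}{\epsilon_0}+\frac{\ell}{M\epsilon_0}.
\]
In case (a), we have $n\le2cL'u$, $n\le c\log M$ and $\ell\le M^{1/3}\log M$, so both fractions vanish if $c$ is small enough. In case (b), we have $n=o(L')$ and $\log(\ell/\epsilon_0)=O(n^\star)=o(\log M)$, so both vanish again. In each case $\err=1-o(1)$, uniformly over agents. \qed

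\section{Proof of Theorem \ref{thm:entropy}}

\paragraph{Upper bounds} Without feedback, run weighted prefixes with the true prior, using $b=2$ in \Probe. Averaging \eqref{eq:ledger} over the text and using \eqref{eq:iota} gives $\iota f\le h+o(1)$. Since $\iota\le\log J$, inequality \eqref{eq:errf} gives $\err\le(1+o(1))h/\iota$. The constant $\gamma$ can be arbitrarily small.

With feedback, run \Probe\ on $p_m=\rho_m(\cdot\mid A_{<m}^*)$. Each hidden word has surprisal at least $(1-o(1))\log J$. Hence $f\le(1+o(1))h/\log J$, and \eqref{eq:errf} applies again.

\paragraph{Lower bounds} With feedback, let $\lfloor hM/\log J\rfloor$ words be independent and uniform, and let the others be constant. By Lemma~\ref{lem:uniform}, each uniform word is wrong with probability $1-o(1)$.

Without feedback, choose $\ell\le J$ with $\ell/\log J\to\infty$ and $\ell=o(M)$. Draw a codebook of $N_0=\lfloor e^{h\ell}\rfloor$ independent uniform strings in $[J]^\ell$. We may fix it so that the following analogue of (P3) holds. Whenever at least $J^7$ codewords have their first $m<\ell$ words in prescribed sets, their next word is within a factor $1\pm1/J$ of uniform. Indeed, there are at most $J\ell2^{J\ell}$ cases, and each fails with probability at most $2e^{-2J^3}$. Form the text from $\lfloor M/\ell\rfloor$ independent uniformly chosen codewords, followed by constant words. Its entropy is at most $hM$.

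Consider one block. After $m$ tasks, given the transcripts and auxiliary variables, the codeword is uniform among the $N_m$ codewords consistent with $\cC_1,\ldots,\cC_m$. Put $d_m=\log(N_{m-1}/N_m)$ if $N_{m-1}\ge J^7$, and $d_m=0$ otherwise. Then
\[
0\le d_m\le\log(J/|\cC_m|)+2/J\le2\log J .
\]
Fix $\gamma\in(0,1)$. By \eqref{eq:sharp} with $g=\log$, the conditional mean of $d_m$ is eventually at most $\bar\iota=(1+\gamma)\kappa n\log J/J$. Let
\[
T=\min\{\ell,\lfloor(1-\gamma)h\ell/\bar\iota\rfloor\},
\]
which tends to infinity. The conditional means of $d_1,\ldots,d_T$ sum to at most $(1-\gamma)h\ell$, and their conditional variances sum to at most $2h\ell\log J$. Chebyshev's inequality gives
\[
\PP\Big(\sum_{m\le T}d_m>(1-\gamma/2)h\ell\Big)\le\frac{8\log J}{\gamma^2h\ell}=o(1).
\]
Outside this event $N_m\ge J^7$ for all $m\le T$, because $\ell/\log J\to\infty$. By Lemma~\ref{lem:uniform}, each of the first $T$ words is therefore wrong with probability $1-o(1)$. Thus $\err\ge(1-o(1))T/\ell$, and $\gamma$ is arbitrary. \qed

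\section{Proof of Theorem \ref{thm:text}}

Run \Search\ with $\epsilon=\min\{\delta,1/\Lambda\}$, and let $P_m$ be the first position of $x_m$ in the list used at task $m$. By Lemma~\ref{lem:search}, each word is wrong with conditional probability at most $\epsilon$. By the same lemma, it suffices to prove
\begin{equation}\label{eq:ranks}
\sum_m\EE P_m\le7\sum_mr_m(x).
\end{equation}

\paragraph{The case $\Lambda=4b^2L^2$} Use local corrections. Starting from $m$, step back to the most recent earlier error as long as it lies within distance $L$. Let $t_1<\dots<t_K$ be the errors reached.

If $K=0$, the current context is correct and $P_m=r_m(x)$. Otherwise the context preceding $t_1$ is correct, so $x_{t_1}$ belongs to its list. Correcting that word makes the context preceding $t_2$ correct, and so on. Some correction of order $K$ thus recovers the true context at $m$. There are at most $(bL)^k$ corrections of order $k$, so $P_m\le2b(bL)^K$.

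A union bound over the error positions gives $\PP(K\ge k)\le(L\epsilon)^k$. Since $bL^2\epsilon\le1/(4b)$,
\[
\EE P_m\le r_m(x)+2b\sum_{k\ge1}(bL^2\epsilon)^k\le r_m(x)+1 .
\]

\paragraph{The case $\Lambda=9J\log J$} Use global corrections. For every sequence of losses in $[0,1]$ and every expert $e^*$, exponential weights satisfy \citep{freund1997}
\[
\sum_m\sum_e\pi_m(e)\lambda_m(e)\le2\Big(\sum_m\lambda_m(e^*)+\log\frac1{\pi(e^*)}\Big).
\]
This follows by applying $\exp(-\lambda)\le1-\lambda/2$ to successive ratios of the total weight.

Let $K$ now be the total number of errors. Take $e^*_t=x_t$ at the errors and $e^*_t=0$ elsewhere. The text of this expert is $x$. Hence
\[
J\sum_m\lambda_m(e^*)\le\sum_mr_m(x)+JK,\qquad\log\frac1{\pi(e^*)}\le\frac{2M}{J}+2K\log J .
\]
The conditional mean of $P_m$ is $\sum_e\pi_m(e)\,r(x_m\mid y^e_{<m})$. On every outcome this is at most $J\sum_e\pi_m(e)\lambda_m(e)+J\,\II\{\psi_m\ne x_m\}$. Combining these bounds,
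\[
\sum_m\EE P_m\le2\sum_mr_m(x)+4M+J(3+4\log J)\,\EE K .
\]
The last term is at most $M$, because $\EE K\le\epsilon M$ and $3+4\log J\le9\log J$. Since $r_m(x)\ge1$, this proves \eqref{eq:ranks}. \qed

\section{Proofs of Theorem \ref{thm:fc} and Proposition \ref{prop:plugin}}

Suppose the target is uniform on two words, and the agent uses $t$ flashes in expectation. Let $g_0,g_1$ be the two densities of the transcript. Each flash contributes at most $D$ to the relative entropy in either direction. By Wald's identity, the smaller of the two relative entropies is at most $Dt$. The Bretagnolle--Huber inequality \citep[Theorem 14.2]{lattimore2020} then gives
\begin{equation}\label{eq:bh}
\int\min\{g_0,g_1\}\ge\tfrac12e^{-Dt}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:fc}]
For the upper bound, use no flashes at all with probability $\delta-1/\Lambda$. Otherwise run the agent of Theorem~\ref{thm:text} with error probability $1/\Lambda$. Then $\err\le\delta$, and the cost is at most $(1-\delta+1/\Lambda)(D^{-1}\log\Lambda+O(1))$.

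For the lower bound, put
\[
k=\lfloor\min\{L/\log L,\ J/\log^3J\}\rfloor,\qquad Q=\lfloor\tfrac12k\log^3k\rfloor,\qquad d=\lceil4\log_2k\rceil .
\]
Then $\log k\sim\log\min\{J,L\}$, $k=o(M)$ and $2Q\le J$. There is a function $F:\{0,1\}^k\to[Q]$ that takes each value on at most a fraction $2/Q$ of every subcube of dimension at least $d$. Indeed, by Hoeffding's inequality a random function fails with probability at most $3^kQ\exp(-2k^4/Q^2)=o(1)$.

Identify $2Q$ of the words with pairs consisting of a label in $[Q]$ and a bit. Divide the text into blocks of length $k$. All bits are independent and uniform, and the words in a block share a label. The first label is $1$, and each later label is $F$ applied to the bits of the preceding block. This model belongs to $\cL(J,b,L)$. Consider an agent with $\err\le\delta$ and finite cost $\bar n$. Let $T_i$ and $E_i$ be its expected numbers of flashes and errors in block $i$.

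Condition on all words and transcripts before block $i$, which determine its label. For each task $m$ of the block, let $g_0,g_1$ be the conditional densities of its transcript for the two values of its bit $B_m$. For the analysis only, mark the bit as \emph{erased} with probability $\min\{g_0,g_1\}/g_{B_m}$, evaluated at the transcript, and record its value otherwise. Include these records in the history. The likelihood of an erasure together with its transcript is $\min\{g_0,g_1\}$ for either value of the bit. Given the history, the erased bits are therefore independent and uniform.

Let $t_m$ be the conditional mean number of flashes in task $m$, and $s_m$ the conditional probability of an erasure. By \eqref{eq:bh}, $s_m\ge e^{-Dt_m}/2$. Fix $\gamma\in(0,1)$, and let $\mathcal A_i$ be the event that
\[
\sum_{m\in\text{block }i}t_m\le(1-\gamma)k\log k/D .
\]
On $\mathcal A_i$, Jensen's inequality gives $\sum_ms_m\ge k^\gamma/2$. If $K_i$ counts the erasures, iterated conditioning gives $\EE\exp(-K_i+\frac12\sum_ms_m)\le1$. Hence
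\[
\PP(\mathcal A_i,\ K_i<d)\le\exp(d-k^\gamma/4)=o(1).
\]

When $K_i\ge d$, each value of the next label has conditional probability at most $2/Q$. Couple block $i+1$ with a null run. The runs agree until a word with the true label is flashed. The first $N=\lceil k\log^2k\rceil$ flashes and the $k$ decisions of the null run involve at most $N+k$ labels, and they are conditionally independent of the true label. Except with probability $2(N+k)/Q=o(1)$, the agent therefore either uses more than $N$ flashes in block $i+1$ or gets all its words wrong. Markov's inequality, applied to these two events and to $\mathcal A_i^c$, gives
\[
1-o(1)\le\frac{DT_i}{(1-\gamma)k\log k}+\frac{T_{i+1}}{k\log^2k}+\frac{E_{i+1}}{k}.
\]
Averaging over consecutive complete blocks yields
\[
1-\delta-o(1)\le\bar n\,\frac{D+o(1)}{(1-\gamma)\log k}.
\]
Since $\gamma$ is arbitrary, the lower bound follows.
\end{proof}

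\begin{proof}[Proof of Proposition \ref{prop:plugin}]
Choose the model at random. Independently for each prefix, let the next word be uniform on a uniformly chosen pair of distinct words. Let $\bar n$ be the cost averaged over models, and put
\[
z=\lfloor\min\{(1-\delta)J/4,\ \log M/(2D)\}\rfloor .
\]

Call a task \emph{early} if all preceding decisions are correct. Let $t_m$ be its conditional mean number of flashes, given the preceding words and everything the algorithm has seen. By \eqref{eq:bh}, an early task is wrong with conditional probability at least $e^{-Dt_m}/4$. At most one early task is wrong. The expected number of early tasks with $t_m\le z$ is thus at most $4e^{Dz}\le4\sqrt M$.

In every other task, the list at the true prefix is never queried. The target is then uniform on $[J]$ and independent of everything the algorithm has seen. The coupling in Lemma~\ref{lem:uniform} shows that it is identified within $z$ flashes with probability at most $(z+1)/J$.

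Finally, the expected number of early tasks with $t_m>z$, plus that of other tasks with $\tau_m>z$, is at most $M\bar n/z$. Therefore
\[
1-\delta\le\frac4{\sqrt M}+\frac{z+1}{J}+\frac{\bar n}{z}.
\]
For large $J$ and $M$ this gives $\bar n\ge(1-\delta)z/2$. Some model has cost at least this average.
\end{proof}

\end{document}
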